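# Any sin Θ Curve Is Possible for Lanczos Bidiagonalization of a Matrix with Simple Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear discrete ill-posed problem $\min\|Ax-b\|$, the solvers LSQR, CGME and LSMR take their $k$-th iterates from the same Krylov subspace. The largest angle $\phi_k$ between this subspace and the $k$ dimensional dominant right singular subspace has been estimated in terms of the decay of the singular values. We ask the inverse question: *Which sequences of angles can occur, and what do they determine?* Assuming that the $n$ singular values of $A$ are simple and positive, we prove that every sequence in $(0,\pi/2)^{n-1}$ is produced by some $b$, with $A$ fixed in advance. If no angle exceeds $\pi/4$, the sequence determines the moduli of the Fourier coefficients of $b$ up to a common factor. Without a bound on the angles this can fail. If $A$ may also vary, the left and right angles can be prescribed together exactly when each right angle is smaller than the left one. If the angles are below an absolute constant, the two sequences also determine the singular values up to scale. For compact operators with simple singular values of order $j^{-\alpha}$, $\alpha>\frac12$, every infinite sequence of angles whose tangents grow subexponentially is produced by noise-free data satisfying the Picard condition.

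## 1. Introduction and Preliminaries

Discretizing a first kind equation $Kx=b$ with a compact operator $K$ leads to a problem

$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge2. \tag{1.1}
$$

Let $(\sigma_i,u_i,v_i)$ be the singular triplets of $A$. We always assume that $\sigma_1>\sigma_2>\cdots>\sigma_n>0$. The usual models of decay are

$$
\sigma_j=\zeta\rho^{-j}\quad(\rho>1)\qquad\text{and}\qquad\sigma_j=\zeta j^{-\alpha}\quad(\alpha>\tfrac12). \tag{1.2}
$$

The first describes severely ill-posed problems, and the second moderately ($\alpha>1$) or mildly ($\alpha\le1$) ill-posed ones. The Picard condition on noise-free data is often modeled by

$$
|u_i^Tb|=\sigma_i^{1+\beta},\qquad\beta>0; \tag{1.3}
$$

see [5].

Lanczos bidiagonalization, which underlies LSQR [13], CGME and LSMR, builds orthonormal bases of the left and right Krylov subspaces

$$
\mathcal U_k^L=\mathcal K_k(AA^T,b),\qquad\mathcal V_k^R=\mathcal K_k(A^TA,A^Tb).
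$$

They take the place of $\mathcal U_k=\mathrm{span}\{u_1,\dots,u_k\}$ and $\mathcal V_k=\mathrm{span}\{v_1,\dots,v_k\}$, which the truncated SVD uses. Their accuracy is measured by the largest canonical angles $\phi_k$ and $\psi_k$, defined by

$$
\sin\phi_k=\|\sin\Theta(\mathcal V_k,\mathcal V_k^R)\|,\qquad\sin\psi_k=\|\sin\Theta(\mathcal U_k,\mathcal U_k^L)\|.
$$

We call $(\phi_1,\dots,\phi_{n-1})$ the *right curve* of (1.1), or just its *curve*, and $(\psi_1,\dots,\psi_{n-1})$ its *left curve*.

We call $b$ *admissible* if it lies in the range of $A$ and $u_i^Tb\ne0$ for $i=1,\dots,n$. The first requirement does not affect $\mathcal V_k^R$, and the second excludes early breakdown. Two admissible vectors are *equivalent* if their sequences $(|u_i^Tb|)_{i\le n}$ are proportional. Equivalent vectors have the same curves.

Huang and Jia [6] expressed $\tan\phi_k$ as the norm of an explicit matrix $\Delta_k$. Jia [7] bounded this norm for the three kinds of ill-posed problems and applied the bounds to low rank approximations and Ritz values in [8]. For data of the form (1.3) with added white noise, his estimates and experiments give a curve without trend in the severely ill-posed case, and a curve that climbs to $\pi/2$ in the other two cases. Bounds for block Krylov subspaces are given in [2, 11]. All these results go from the data to the angles.

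The curve has $n-1$ entries, and an equivalence class of right-hand sides has $n-1$ parameters. The two curves together have $2n-2$ entries, and this is the number of parameters when the ratios of the singular values are free too. This suggests the following question, which we have not seen asked: *Which curves are possible, and how much of the problem do they determine?* We obtain these answers.

1. For a fixed $A$, every sequence in $(0,\pi/2)^{n-1}$ is the curve of an admissible $b$ (Theorem 3.1).
2. This $b$ is unique up to equivalence if no angle exceeds $\pi/4$ (Theorem 4.2). For both models (1.2) and every $n\ge4$, some curves come from inequivalent vectors (Theorem 4.3). If accuracy is measured by the product of the cosines of all canonical angles, existence and uniqueness always hold (Theorem 4.4).
3. A pair of sequences occurs as the two curves of some $A$ and admissible $b$ if and only if $0<\phi_k<\psi_k<\pi/2$ for all $k$ (Theorem 5.2). If the angles are below an absolute constant, the pair determines the singular values up to scale and the moduli $|u_i^Tb|$ up to scale (Theorem 5.3).
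4. For compact operators with simple singular values of order $j^{-\alpha}$, every infinite curve whose tangents stay exponentially below the Lagrange factor in Jia's bound is produced by noise-free data satisfying the Picard condition (Theorem 6.2).

The model for statements of this kind is the theorem of Greenbaum, Pták and Strakoš [4] on GMRES residual norms. It has counterparts for Arnoldi Ritz values [3] and for CG [12]. In those results the matrix is constructed to fit the prescribed behavior, whereas in Theorem 3.1 only the vector is free. The closest result with a fixed symmetric matrix is that of Scott [14], who prescribes the Ritz values at the single step $n-1$.

Theorem 4.4 can also be read as a parametrization of Jacobi matrices with a given spectrum. A different parametrization, by a polytope, is due to Bloch, Flaschka and Ratiu [1]. The variables we use are the bidiagonal coordinates of Leite, Saldanha and Tomei [10], divided by the spectral gaps.

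Section 2 expresses $\Delta_k$ in these variables. Section 3 proves existence, and Section 4 treats uniqueness. Section 5 deals with the two curves together, and Section 6 with compact operators. Section 7 concludes the paper.

We work in exact arithmetic. The symbols $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ denote the 2-norm, the nuclear norm and the maximum norm of a vector. Inequalities between matrices are componentwise. We write

$$
\lambda_i=\sigma_i^2,\qquad\delta_k=\lambda_k-\lambda_{k+1},\qquad d_i=\sigma_i|u_i^Tb|,
$$

and set $\phi_0=\phi_n=\psi_0=\psi_n=0$. Empty products equal one.

## 2. A product formula for $\Delta_k$ and a three-term estimate

Let $b$ be admissible, and choose the signs of the singular vectors so that $u_i^Tb>0$. In the basis $v_1,\dots,v_n$, the subspace $\mathcal V_k^R$ consists of the vectors $(d_iP(\lambda_i))_{i\le n}$, where $P$ is a polynomial of degree less than $k$. Take for $P$ the Lagrange polynomials

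$$
L_j^{(k)}(\lambda)=\prod_{l\le k,\ l\ne j}\frac{\lambda-\lambda_l}{\lambda_j-\lambda_l},\qquad j=1,\dots,k.
$$

As in [6] and [7, Lemma 4.1], this shows that $\mathcal V_k^R$ is the range of $\binom{I}{\Delta_k}$, where $\Delta_k(i,j)=d_iL_j^{(k)}(\lambda_i)/d_j$ for $j\le k<i$. Hence the nonzero singular values of $\Delta_k$ are the tangents of the nonzero canonical angles.

Each column of $\Delta_k$ has constant sign. We may therefore replace $\Delta_k$ by the positive matrix

$$
W_k(i,j)=\frac{d_i}{d_j}\prod_{l\le k,\ l\ne j}\frac{\lambda_l-\lambda_i}{|\lambda_l-\lambda_j|},\qquad j\le k<i, \tag{2.1}
$$

whose rows keep the indices $k+1,\dots,n$. Then $\tan\phi_k=\|W_k\|$, so that $0<\phi_k<\pi/2$.

Denote the corner entry of $W_k$ by

$$
g_k=W_k(k+1,k)=\ell_k\frac{d_{k+1}}{d_k},\qquad\ell_k=\prod_{l<k}\frac{\lambda_l-\lambda_{k+1}}{\lambda_l-\lambda_k}. \tag{2.2}
$$

For a fixed $A$, the vectors $g\in(0,\infty)^{n-1}$ correspond one-to-one to the equivalence classes of admissible $b$. The numbers $g_k\delta_k$ are the bidiagonal coordinates in [10, Proposition 3.6]. The proof of that proposition contains a product formula for a triangular factor of the eigenvector matrix. We need a similar formula for $W_k$.

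**Lemma 2.1.** *For $j\le k<i$ we have*

$$
W_k(i,j)=g_k\,\frac{\delta_k}{\lambda_j-\lambda_i}\,y_i^+y_j^-,\qquad
y_i^+=\prod_{l=k+1}^{i-1}\frac{g_l\delta_l}{\lambda_l-\lambda_i},\qquad
y_j^-=\prod_{l=j}^{k-1}\frac{g_l\delta_l}{\lambda_j-\lambda_{l+1}}. \tag{2.3}
$$

*In particular, $W_k(i,j)$ is the monomial $g_jg_{j+1}\cdots g_{i-1}$ times a coefficient in $(0,1]$ that depends only on the singular values. Moreover, $y_{k+1}^+=y_k^-=1$ and*

$$
y_i^+=W_{k+1}(i,k+1)\quad(i>k+1),\qquad y_j^-=W_{k-1}(k,j)\quad(j<k). \tag{2.4}
$$

*Proof.* Put $\omega_i=\prod_{l<i}(\lambda_l-\lambda_i)$. By (2.2), $g_l\delta_l=d_{l+1}\omega_{l+1}/(d_l\omega_l)$, so

$$
\prod_{l=j}^{i-1}g_l\delta_l=\frac{d_i\omega_i}{d_j\omega_j}.
$$

The products of the numerators and of the denominators under the product sign in (2.1) are, respectively,

$$
\frac{\omega_i}{(\lambda_j-\lambda_i)\prod_{l=k+1}^{i-1}(\lambda_l-\lambda_i)}
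\qquad\text{and}\qquad
\omega_j\prod_{l=j}^{k-1}(\lambda_j-\lambda_{l+1}).
$$

Substitution gives (2.3). Every quotient of differences in (2.3) lies in $(0,1]$. Applying (2.3) at steps $k+1$ and $k-1$ gives (2.4). ∎

Thus $W_k$ is built from one row of $W_{k-1}$ and one column of $W_{k+1}$. This gives an estimate whose constants involve neither $n$ nor the singular values.

**Theorem 2.2.** *For admissible $b$ and $k=1,\dots,n-1$,*

$$
g_k\le\tan\phi_k\le\|\tan\Theta(\mathcal V_k,\mathcal V_k^R)\|_*\le\frac{g_k}{\cos\phi_{k-1}\cos\phi_{k+1}}. \tag{2.5}
$$

*Proof.* The first two inequalities hold because $g_k$ is an entry of $W_k$ and $\|\cdot\|\le\|\cdot\|_*$. By (2.4),

$$
\|y^+\|^2\le1+\tan^2\phi_{k+1},\qquad\|y^-\|^2\le1+\tan^2\phi_{k-1}. \tag{2.6}
$$

By (2.3),

$$
W_k(i,j)=g_k\int_0^\infty\delta_ke^{-\delta_ks}\,\bigl(y_i^+e^{-(\lambda_{k+1}-\lambda_i)s}\bigr)\bigl(y_j^-e^{-(\lambda_j-\lambda_k)s}\bigr)\,ds.
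$$

So $W_k/g_k$ is an average of rank one matrices of norm at most $\|y^+\|\,\|y^-\|$. The last inequality now follows from (2.6). ∎

**Remark 2.1.** Both outer bounds are sharp. Take $n=4$ and $k=2$, and fix $g$. If $\delta_2\to0$ with the other gaps fixed, then $\tan\phi_2\to g_2$. If $\delta_1,\delta_3\to0$ with $\delta_2$ fixed, then $\tan\phi_1\to g_1$, $\tan\phi_3\to g_3$ and $W_2\to g_2(1,g_3)^T(g_1,1)$. In this limit $\tan\phi_2$ attains the upper bound.

**Remark 2.2.** If $\bar g=\max_lg_l<1$, summing geometric series for $\|y^\pm\|^2$ gives

$$
g_k\le\tan\phi_k\le\frac{g_k}{1-\bar g^2}.
$$

For $\sigma_j=\zeta\rho^{-j}$ we have $\ell_k=(1-\rho^{-2k})/(1-\rho^{-2})$, and (1.3) gives $g_k=\rho^{-2-\beta}\ell_k$. Whenever $\bar g<1$, this is an explicit two-sided version of [7, Theorem 4.2] for that model.

## 3. Right-hand sides with a prescribed curve

We can now answer the first part of our question.

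**Theorem 3.1.** *Let $A$ have simple positive singular values, and let $\phi_1^*,\dots,\phi_{n-1}^*\in(0,\pi/2)$ be arbitrary. Then there is an admissible $b$ with $\phi_k=\phi_k^*$ for all $k$. Every such $b$ satisfies*

$$
\cos\phi_{k-1}\cos\phi_{k+1}\,\frac{\sigma_k\tan\phi_k}{\sigma_{k+1}\ell_k}
\le\frac{|u_{k+1}^Tb|}{|u_k^Tb|}
\le\frac{\sigma_k\tan\phi_k}{\sigma_{k+1}\ell_k}. \tag{3.1}
$$

*Proof.* By Lemma 2.1, $W_k=g_kG_k(g)$, where the entries of $G_k$ are polynomials in $g$ and the corner entry is one. Hence $M_k(g)=\|G_k(g)\|$ is continuous on $[0,\infty)^{n-1}$ and is at least one.

Put $t_k=\tan\phi_k^*$. The continuous map

$$
g\longmapsto\bigl(t_k/M_k(g)\bigr)_{k=1}^{n-1}
$$

sends the box $\prod_k[0,t_k]$ into itself. By Brouwer's theorem it has a fixed point $g$. All entries of $g$ are positive, so (2.2) defines an admissible $b$. For this $b$ we have $\|W_k\|=g_kM_k(g)=t_k$.

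Finally, (3.1) follows from (2.2) and (2.5). ∎

**Remark 3.1.** The same proof prescribes arbitrary positive values of $\tan\Theta(\mathcal V_k,\mathcal V_k^R)$ in any Schatten norm. It also applies to the left curve, with $d_i$ replaced by $|u_i^Tb|$. Only differences of the $\lambda_i$ enter (2.1). Hence the existence statement holds for the symmetric Lanczos process applied to any symmetric matrix with simple eigenvalues.

## 4. Determination of the right-hand side by its curve

The bounds (3.1) locate the ratios $r_k=|u_{k+1}^Tb|/|u_k^Tb|$ only up to a factor. To decide when the curve fixes them, we study the map

$$
F(z)=(\log\tan\phi_k)_{k=1}^{n-1},\qquad z_l=\log g_l.
$$

The rows of its Jacobian will turn out to decay geometrically away from the diagonal. Diagonal dominance would cover decay ratios up to $\frac13$. The next lemma covers all ratios below $\frac12$.

**Lemma 4.1.** *Let $0\le\kappa<\frac12$. Let $J\in\mathbb R^{N\times N}$ have unit diagonal and satisfy*

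$$
0\le J_{kl}\le\kappa J_{k,l-1}\quad(l>k),\qquad0\le J_{kl}\le\kappa J_{k,l+1}\quad(l<k). \tag{4.1}
$$

*Then $\|\xi\|_\infty\le\|J\xi\|_\infty/(1-2\kappa)$ for every $\xi\in\mathbb R^N$.*

*Proof.* Put $\eta=\|J\xi\|_\infty$ and define

$$
I_k^+=\Bigl\{\sum_{l>k}a_l\xi_l:\ a_k=1,\ \ 0\le a_l\le\kappa a_{l-1}\text{ for }l>k\Bigr\}.
$$

Define $I_k^-$ symmetrically, using the indices $l<k$. These sets are compact intervals containing zero, and $I_N^+=I_1^-=\{0\}$. They satisfy

$$
I_{k-1}^+=\kappa\,\mathrm{conv}\bigl(\{0\}\cup(\xi_k+I_k^+)\bigr),\qquad
I_{k+1}^-=\kappa\,\mathrm{conv}\bigl(\{0\}\cup(\xi_k+I_k^-)\bigr).
$$

Let $\Gamma$ be the largest length of these $2N$ intervals.

Row $k$ of $J$ gives points $s^\pm\in I_k^\pm$ with $|\xi_k+s^++s^-|\le\eta$. Since $|s^-|\le\Gamma$, the interval $\xi_k+I_k^+$ contains a point of modulus at most $\eta+\Gamma$. Its length is at most $\Gamma$, so its convex hull with zero has length at most $\eta+2\Gamma$. The same holds for $\xi_k+I_k^-$.

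The recursions now give $\Gamma\le\kappa(\eta+2\Gamma)$. Therefore $|\xi_k|\le\eta+2\Gamma\le\eta/(1-2\kappa)$. ∎

**Theorem 4.2.** *Let $b$ and $\tilde b$ be admissible for the same $A$, and suppose that $\phi_k,\tilde\phi_k\le\vartheta\le\pi/4$ for all $k$. If the two curves coincide, then $b$ and $\tilde b$ are equivalent. If $\vartheta<\pi/4$, then, whether or not they coincide,*

$$
\max_k\Bigl|\log\frac{r_k}{\tilde r_k}\Bigr|\le\frac1{\cos2\vartheta}\,\max_k\Bigl|\log\frac{\tan\phi_k}{\tan\tilde\phi_k}\Bigr|. \tag{4.2}
$$

*Proof.* Since $W_k$ is positive, its largest singular value is simple and has positive unit left and right singular vectors $p$ and $q$. So $F$ is smooth. By Lemma 2.1, differentiation with respect to $z_l$ keeps the entries $W_k(i,j)$ with $j\le l<i$ and annihilates the others. The Jacobian $J$ of $F$ is therefore

$$
J_{kk}=1,\qquad J_{kl}=\sum_{i>l}p_i^2\quad(l>k),\qquad J_{kl}=\sum_{j\le l}q_j^2\quad(l<k). \tag{4.3}
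$$

We claim that, at every $z$,

$$
J_{kl}<\sin^2\phi_l\,J_{k,l-1}\quad(l>k),\qquad J_{kl}<\sin^2\phi_l\,J_{k,l+1}\quad(l<k). \tag{4.4}
$$

For $j\le k<l<i$, formula (2.1) gives

$$
\frac{W_k(i,j)}{W_k(l,j)}=\frac{d_i}{d_l}\prod_{s\le k,\ s\ne j}\frac{\lambda_s-\lambda_i}{\lambda_s-\lambda_l}
<\frac{d_i}{d_l}\prod_{s<l}\frac{\lambda_s-\lambda_i}{\lambda_s-\lambda_l}=W_l(i,l).
$$

As $p$ is a positive multiple of $W_kq$, it follows that $p_i<W_l(i,l)p_l$. Hence

$$
J_{kl}<\tan^2\phi_l\,p_l^2=\tan^2\phi_l\,(J_{k,l-1}-J_{kl}),
$$

which is the first inequality in (4.4).

For $j\le l<k<i$, formula (2.3) gives

$$
\frac{W_k(i,j)}{W_k(i,l+1)}=W_l(l+1,j)\,\frac{\lambda_{l+1}-\lambda_i}{\lambda_j-\lambda_i}\prod_{s=l+2}^k\frac{\lambda_{l+1}-\lambda_s}{\lambda_j-\lambda_s}<W_l(l+1,j).
$$

Hence $q_j<W_l(l+1,j)q_{l+1}$ and $J_{kl}<\tan^2\phi_l\,(J_{k,l+1}-J_{kl})$. This is the second inequality.

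Next, each $F_k$ is convex, by the argument behind Kingman's theorem [9]. Indeed, $F_k$ is the supremum of $\log(p^TW_kq)$ over all fixed positive unit vectors $p,q$. Each of these functions is the logarithm of a sum of exponentials of affine functions of $z$.

Consequently all angles are at most $\vartheta$ along the segment from $z$ to $\tilde z$. The ratios of neighboring entries of $J$ are continuous on this compact segment. By (4.4), the inequalities (4.1) hold there with a single $\kappa<\sin^2\vartheta\le\frac12$. They are linear in $J$, so they also hold for the average $\bar J$ of $J$ over the segment.

Now $F(z)-F(\tilde z)=\bar J(z-\tilde z)$ and $z_k-\tilde z_k=\log(r_k/\tilde r_k)$. Both assertions follow from Lemma 4.1 and $1-2\kappa>\cos2\vartheta\ge0$. ∎

For $n\le3$ no bound on the angles is needed for uniqueness, because $\bar J$ has order at most two and its off-diagonal entries lie in $(0,1)$. For larger $n$ some restriction is necessary, even for the standard models.

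**Theorem 4.3.** *Let $n\ge4$ and $\delta_2^2\le\delta_1\delta_3$, which holds for both models (1.2). Then there are inequivalent admissible vectors with the same curve.*

*Proof.* For the geometric model, $\delta_2^2=\delta_1\delta_3$. For the power model, $\delta_k=2\alpha\zeta^2\int_0^1(k+s)^{-2\alpha-1}ds$. The condition then follows from $(2+s)^2\ge(1+s)(3+s)$ and the Cauchy–Schwarz inequality.

An injective continuous map of $\mathbb R^{n-1}$ into itself has constant local degree. So it suffices to show that $\det J$ takes both signs. As $g\to0$, all angles tend to zero, and (4.4) gives $J\to I$.

To find a negative value, first let $n=4$ and $d=(\epsilon^3,\epsilon^2,\epsilon,1)$. Put

$$
a_1=\frac{\delta_2}{\delta_2+\delta_3},\qquad a_2=\frac{\delta_2}{\delta_1+\delta_2},\qquad a_3=\frac{\lambda_1-\lambda_4}{\lambda_2-\lambda_4}.
$$

By (2.1), the matrices $W_1,W_2,W_3$ are positive multiples of

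$$
\begin{pmatrix}\epsilon^2\\ \epsilon\\1\end{pmatrix},\qquad
\begin{pmatrix}a_1\epsilon&O(\epsilon^2)\\1&a_3\epsilon\end{pmatrix},\qquad
\begin{pmatrix}1&a_3\epsilon/a_2&O(\epsilon^2)\end{pmatrix}.
$$

The middle matrix is within $O(\epsilon^2)$ of $(a_1\epsilon,1)^T(1,a_3\epsilon)$. Thus (4.3) gives

$$
J=\begin{pmatrix}1&1&1-\epsilon^2\\1-a_3^2\epsilon^2&1&1-a_1^2\epsilon^2\\1-a_3^2\epsilon^2/a_2^2&1&1\end{pmatrix}+o(\epsilon^2).
$$

Subtracting the second column from the other two, we obtain

$$
\det J=\frac{a_3^2}{a_2^2}\,(a_1^2+a_2^2-1)\,\epsilon^4+o(\epsilon^4).
$$

The hypothesis is equivalent to $a_1+a_2\le1$, so $\det J<0$ for small $\epsilon$.

For $n>4$, keep these values of $g_1,g_2,g_3$ and let the other $g_l$ tend to zero. The rows $i\ge5$ of $W_1,W_2,W_3$ tend to zero, so the leading $3\times3$ block of $J$ tends to the Jacobian just computed. For $l\ge4$ we have $\phi_l\to0$, so by (4.4) column $l$ of $J$ tends to the $l$-th canonical vector. Hence $\det J$ is eventually negative. ∎

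This ambiguity disappears if all canonical angles are taken into account. Let

$$
c_k=\det\cos\Theta(\mathcal V_k,\mathcal V_k^R)=\det(I+W_k^TW_k)^{-1/2},\qquad c_0=c_n=1.
$$

**Theorem 4.4.** *Let $A$ have simple positive singular values. For every $c^*\in(0,1)^{n-1}$ there is exactly one equivalence class of admissible $b$ with $c_k=c_k^*$ for all $k$. With $c_0^*=c_n^*=1$, the simultaneous iteration*

$$
d_k\longleftarrow d_k\,\frac{c_{k-1}(d)}{c_k(d)}\,\frac{c_k^*}{c_{k-1}^*},\qquad k=1,\dots,n, \tag{4.5}
$$

*converges from every positive starting vector to a vector $d$ representing this class.*

*Proof.* The number $c_k^{-2}-1$ is the sum of the squares of all nonempty minors of $W_k=g_kG_k(g)$. It therefore equals $g_k^2P_k(g)$ with a polynomial $P_k\ge1$. The proof of Theorem 3.1, with $M_k=P_k^{1/2}$ and $t_k=((c_k^*)^{-2}-1)^{1/2}$, gives existence.

Let $w_i=\log d_i$, and take the QR factorization

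$$
(d_i\lambda_i^{j-1})_{i,j=1}^n=QR,\qquad R_{kk}>0.
$$

The first $k$ columns of $Q$ are an orthonormal basis of $\mathcal V_k^R$ in singular vector coordinates. So $c_k$ is the modulus of the $k$-th leading principal minor of $Q$. The Vandermonde determinant gives $c_k=\prod_{i\le k}d_i\omega_i/R_{ii}$, with $\omega_i$ as in the proof of Lemma 2.1. Hence

$$
H_k(w):=w_k-\log\frac{c_k}{c_{k-1}}=\log\frac{R_{kk}}{\omega_k},\qquad k=1,\dots,n.
$$

Differentiating the factorization gives $Q^T\mathrm{diag}(\dot w)Q=Q^T\dot Q+\dot RR^{-1}$. Since $Q^T\dot Q$ is skew-symmetric, the diagonal entries yield $\partial H_k/\partial w_i=Q_{ik}^2$. Averaging over a segment, we obtain

$$
H(w)-H(\tilde w)=S(w-\tilde w),
$$

where $S$ is doubly stochastic and has a positive first row. By Jensen's inequality in each row, $\|S\xi\|<\|\xi\|$ unless $\xi$ is a constant vector.

If $w$ and $\tilde w$ have the same $c_k$, then $S(w-\tilde w)=w-\tilde w$. So $w-\tilde w$ is constant, which proves uniqueness.

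In the variable $w$, the iteration (4.5) is $H$ plus a fixed vector, and every solution is a fixed point. Choose the solution $w^*$ whose entries have the same sum as those of the starting vector. As $S$ preserves sums, $w-w^*$ always has zero sum. Each step therefore strictly decreases $\|w-w^*\|$ unless $w=w^*$. The iterates are bounded, and by continuity one step cannot decrease this distance at a limit point. So the only limit point is $w^*$. ∎

**Remark 4.1.** The iteration (4.5) is a diagonal rescaling in the spirit of Sinkhorn [15]. We make no claim about its speed or its behavior in finite precision.

## 5. The left and right curves and the singular values

By Theorem 3.1, one curve says nothing about the singular values. We now show that the two curves together do.

Let $\hat W_k$ and $h_k$ be the left counterparts of $W_k$ and $g_k$, obtained by replacing $d_i$ by $|u_i^Tb|$. Lemma 2.1 and Theorem 2.2 apply to them, with $\psi_k$ in place of $\phi_k$. With $\mu_k=\sigma_{k+1}/\sigma_k$ we have

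$$
W_k(i,j)=\frac{\sigma_i}{\sigma_j}\hat W_k(i,j),\qquad g_k=\mu_kh_k. \tag{5.1}
$$

The two curves depend only on $(h,\mu)$, which ranges freely over $(0,\infty)^{n-1}\times(0,1)^{n-1}$. Put

$$
\nu_k=\frac{\tan\phi_k}{\tan\psi_k},\qquad\gamma_k=\cos\psi_{k-1}\cos\psi_{k+1}.
$$

**Lemma 5.1.** *For admissible $b$ and $k=1,\dots,n-1$,*

$$
\nu_k\le\mu_k\le\nu_k/\gamma_k,\qquad\gamma_k(1-\nu_k)\le1-\mu_k^2. \tag{5.2}
$$

*Proof.* By (5.1), $0\le W_k\le\mu_k\hat W_k$, so $\nu_k\le\mu_k$. By Theorem 2.2, $\tan\phi_k\ge\mu_kh_k\ge\mu_k\gamma_k\tan\psi_k$, so $\mu_k\le\nu_k/\gamma_k$.

For $j\le k<i$,

$$
\Bigl(1-\frac{\sigma_i}{\sigma_j}\Bigr)\frac{\delta_k}{\lambda_j-\lambda_i}=\frac{\delta_k}{\sigma_j(\sigma_j+\sigma_i)}\le1-\mu_k^2. \tag{5.3}
$$

Let $\hat y^\pm$ be the vectors in (2.3) for $\hat W_k$. Then

$$
0\le\hat W_k-W_k\le(1-\mu_k^2)\,h_k\,\hat y^+(\hat y^-)^T.
$$

By (2.6) and $h_k\le\tan\psi_k$, it follows that $\tan\psi_k-\tan\phi_k\le(1-\mu_k^2)\tan\psi_k/\gamma_k$. ∎

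In particular $\phi_k<\psi_k$. This is the only relation between the two curves.

**Theorem 5.2.** *Two sequences $\phi^*$ and $\psi^*$ of length $n-1$ are the right and left curves of some $A$ with simple positive singular values and some admissible $b$ if and only if*

$$
0<\phi_k^*<\psi_k^*<\pi/2,\qquad k=1,\dots,n-1.
$$

*Proof.* Necessity follows from Section 2 and Lemma 5.1.

For sufficiency, form $\nu_k^*$ and $\gamma_k^*$ from the prescribed angles. Define $\bar\mu_k>0$ by

$$
1-\bar\mu_k^2=\gamma_k^*(1-\nu_k^*).
$$

Then $\nu_k^*\le\bar\mu_k<1$. Consider the box

$$
0\le h_k\le\tan\psi_k^*,\qquad\nu_k^*\le\mu_k\le\bar\mu_k,\qquad k=1,\dots,n-1.
$$

The singular values are distinct at every point of this box. By (2.3) and (5.1), the functions

$$
\hat M_k=\frac{\|\hat W_k\|}{h_k},\qquad M_k=\frac{\|W_k\|}{\mu_kh_k}
$$

extend continuously to the whole box and satisfy $1\le M_k\le\hat M_k$. Hence the continuous map

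$$
h_k\longmapsto\frac{\tan\psi_k^*}{\hat M_k},\qquad
\mu_k\longmapsto\min\Bigl\{\bar\mu_k,\ \nu_k^*\frac{\hat M_k}{M_k}\Bigr\}
$$

sends the box into itself and has a fixed point.

At the fixed point, $h_k>0$ and $\psi_k=\psi_k^*$ for all $k$. So $\gamma_k=\gamma_k^*$, and $\nu_k=\mu_kM_k/\hat M_k\le\nu_k^*$.

Suppose that $\nu_k<\nu_k^*$ for some $k$. Then $\mu_k=\bar\mu_k$, and (5.2) gives $\gamma_k(1-\nu_k)\le\gamma_k(1-\nu_k^*)$, a contradiction. Therefore $\nu_k=\nu_k^*$, and so $\phi_k=\phi_k^*$, for all $k$. ∎

**Remark 5.1.** If all $\psi_k\le\vartheta<\pi/2$, then (5.2) implies

$$
\tfrac12\cos^2\vartheta\,(1-\nu_k)\le\frac{\sigma_k-\sigma_{k+1}}{\sigma_k}\le1-\nu_k.
$$

Thus the two curves give every relative gap up to a factor that depends only on $\vartheta$.

For small angles they give the relative gaps exactly.

**Theorem 5.3.** *There is an absolute constant $\vartheta_0>0$, independent of $n$, with the following property. Suppose that two problems with simple positive singular values and admissible right-hand sides have the same left and right curves, and that $\psi_k\le\vartheta_0$ for all $k$. Then they have the same ratios $\sigma_i/\sigma_1$ and $|u_i^Tb|/|u_1^Tb|$.*

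*Proof.* We use the coordinates

$$
w_l=\log h_l,\qquad z_l=\log\frac{\mu_l}{1-\mu_l}
$$

on the convex set $\Omega=\{(w,z):h_l\le\epsilon\text{ for all }l\}$, where $\epsilon=\tan\vartheta_0\le\frac12$. Both problems lie in $\Omega$ because $h_l\le\tan\psi_l$. A prime denotes a derivative in any direction of maximum norm at most one. All $O$-constants below are absolute.

Let $t=\sigma_e/\sigma_c$ with $c<e$. Since $|(\log\mu_l)'|\le1-\mu_l\le\log(1/\mu_l)$, we have

$$
|(\log t)'|\le\min\{e-c,\ \log(1/t)\},\qquad
|(\log(1-t^s))'|\le\frac{t^s\log(1/t^s)}{1-t^s}\le1\quad(s=1,2). \tag{5.4}
$$

Fix $k$ and set

$$
\hat G=\frac{\hat W_k}{h_k},\qquad G=\frac{W_k}{\mu_kh_k},\qquad Z=\frac{\hat G-\mu_kG}{1-\mu_k}.
$$

By (5.1),

$$
G(i,j)=\hat G(i,j)\,\frac{\sigma_i\sigma_k}{\sigma_{k+1}\sigma_j},\qquad Z(i,j)=\hat G(i,j)\,\frac{1-\sigma_i/\sigma_j}{1-\mu_k}.
$$

The three matrices are positive, and their corner entries are identically one. Put $r=i-j-1$. By Lemma 2.1 and (5.3), their $(i,j)$ entries are at most $2\epsilon^r$.

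Each of the $r+1$ quotients of differences in (2.3) has the form

$$
\frac{\delta_l}{\lambda_c-\lambda_e}=\Bigl(\frac{\sigma_l}{\sigma_c}\Bigr)^2\frac{1-\mu_l^2}{1-(\sigma_e/\sigma_c)^2},\qquad j\le c\le l<e\le i.
$$

By (5.4), its logarithmic derivative has modulus at most $2r+2$. So the $(i,j)$ entries of $\hat G$, $G$ and $Z$ have logarithmic derivatives $O((r+1)^2)$.

Let $E$ be the matrix with corner entry one and zeros elsewhere. At most $r+1$ entries correspond to each $r$. Summing over $r\ge1$, we find that each of $\hat G,G,Z$ equals $E+O(\epsilon)$ and has derivative $O(\epsilon)$, in the Frobenius norm.

Write $N(X)=\|X\|$. On the Frobenius ball of radius $\frac14$ about $E$, the largest singular value is at least $\frac34$ and the others are at most $\frac14$. Apply the perturbation formulas for a simple eigenvalue to $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. They show that $N$ is smooth on this ball, with gradient and Hessian bounded independently of the dimensions.

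For small $\epsilon$ our three matrices lie in the ball. Since $\hat G=G+(1-\mu_k)(Z-G)$,

$$
Y:=\frac{N(\hat G)-\mu_kN(G)}{1-\mu_k}
=N(G)+\int_0^1\bigl\langle\nabla N\bigl(G+s(1-\mu_k)(Z-G)\bigr),\,Z-G\bigr\rangle\,ds.
$$

Therefore $N(\hat G)$, $N(G)$ and $Y$ all equal $1+O(\epsilon)$ and have derivatives $O(\epsilon)$.

Finally, the two curves determine

$$
\log\tan\psi_k=w_k+\log N(\hat G),\qquad
\log\frac{\tan\phi_k}{\tan\psi_k-\tan\phi_k}=z_k+\log\frac{N(G)}{Y}.
$$

The map from $(w,z)\in\Omega$ to these $2n-2$ numbers differs from the identity by a map with Lipschitz constant $O(\epsilon)$ in the maximum norm. It is injective once $\epsilon$ is below an absolute constant. ∎

## 6. Prescribed curves for compact operators and the Picard condition

Theorem 3.1 leaves open whether the constructed data remain meaningful as $n\to\infty$. To examine this, let $K$ be a compact operator of infinite rank between real Hilbert spaces, with simple nonzero singular values $\sigma_1>\sigma_2>\cdots$. We define the curves as before, with $K$ and $K^*$ in place of $A$ and $A^T$, for data with nonzero Fourier coefficients.

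The matrices $W_k$ now have infinitely many rows. Their columns are square summable because $d\in\ell^2$. Lemma 2.1 and Theorem 2.2 hold with the same proofs.

We start with the left curve, for which no assumption on the rate of decay is needed.

**Theorem 6.1.** *Let $\psi_k^*\in(0,\pi/2)$ for $k\ge1$. Suppose that $K^*$ has a nontrivial null space or that $\liminf_k\psi_k^*<\pi/2$. Then $\psi^*$ is the left curve of some $b$.*

*Proof.* For each $n$, Theorem 3.1 and Remark 3.1 give a positive unit vector $f^{(n)}$ of $n$ Fourier coefficients with left curve $\psi_1^*,\dots,\psi_{n-1}^*$. Extend it by zeros. We have $f_1^{(n)}=\cos\psi_1^*$, and Theorem 2.2 gives

$$
\frac{f_{k+1}^{(n)}}{f_k^{(n)}}\ge\frac{\tan\psi_k^*\cos\psi_{k-1}^*\cos\psi_{k+1}^*}{\ell_k},\qquad k\le n-2.
$$

Hence a subsequence converges coordinatewise to a vector $f$ with positive entries and $\|f\|\le1$. Put $f_\infty=(1-\|f\|^2)^{1/2}$.

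Since $\lambda_i\to0$, for every polynomial $P$ and every $k$ we have, along this subsequence,

$$
\sum_{i>k}(f_i^{(n)})^2P(\lambda_i)\longrightarrow\sum_{i>k}f_i^2P(\lambda_i)+f_\infty^2P(0).
$$

Apply this to products of two Lagrange polynomials. It shows that the matrices $\hat W_k^T\hat W_k$ converge to the Gram matrix of the matrix (2.1) for $f$, augmented by the row

$$
\bigl(f_\infty|L_j^{(k)}(0)|/f_j\bigr)_{j\le k}.
$$

The augmented matrix therefore has norm $\tan\psi_k^*$.

If $u_\infty$ is a unit null vector of $K^*$, the derivation of (2.1) shows that this augmented matrix describes the left Krylov subspace of $b=\sum_if_iu_i+f_\infty u_\infty$. This settles the first case.

In the second case, $|L_k^{(k)}(0)|\ge1$ gives $f_\infty\le f_k\tan\psi_k^*$ for all $k$. As $f_k\to0$, we get $f_\infty=0$, and $b=\sum_if_iu_i$ has the required curve. ∎

For the right curve we want data $b=Kx_{true}$ with $x_{true}$ in the Hilbert space, which is the Picard condition. Assume that

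$$
\zeta_1j^{-\alpha}\le\sigma_j\le\zeta_2j^{-\alpha},\qquad\alpha>\tfrac12,\quad0<\zeta_1\le\zeta_2, \tag{6.1}
$$

and put $\chi=(\zeta_1/\zeta_2)^2$. Let

$$
\Lambda_k=\max_{j\le k}|L_j^{(k)}(0)|.
$$

This is the factor denoted by $|L_{k_1}^{(k)}(0)|$ in the bounds of [7]. It grows at least exponentially, because

$$
\Lambda_k\ge\prod_{l<k}\Bigl(1-\frac{\lambda_k}{\lambda_l}\Bigr)^{-1}
\ge\exp\Bigl(\chi\sum_{l<k}(l/k)^{2\alpha}\Bigr)
\ge\exp\Bigl(\frac{\chi k}{2\alpha+1}-1\Bigr). \tag{6.2}
$$

**Theorem 6.2.** *Let the singular values of $K$ be simple and satisfy (6.1). Let $\phi_k^*\in(0,\pi/2)$ satisfy*

$$
\tan\phi_k^*\le C\tau^k\Lambda_k,\qquad k\ge1, \tag{6.3}
$$

*for some $C>0$ and $0<\tau<1$. By (6.2), this includes every sequence with $\limsup_k(\tan\phi_k^*)^{1/k}\le1$. Then there is an $x_{true}$ such that $b=Kx_{true}$ has the curve $\phi^*$. Moreover, the Fourier coefficients of every $b$ with this curve decay at least exponentially.*

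*Proof.* Choose an integer $M\ge2$ with $\epsilon:=\chi^{-1}M^{-2\alpha}<1-\tau$. Suppose that $d$ produces the curve $\phi^*$.

For $i\ge M$ put $k=\lfloor i/M\rfloor$. Then $\lambda_i/\lambda_l\le\epsilon$ for all $l\le k$. Choose $j\le k$ with $|L_j^{(k)}(0)|=\Lambda_k$. By (2.1),

$$
\tan\phi_k^*\ge W_k(i,j)=\frac{d_i}{d_j}\,\Lambda_k\prod_{l\le k,\ l\ne j}\Bigl(1-\frac{\lambda_i}{\lambda_l}\Bigr)\ge\frac{d_i}{\|d\|}\,\Lambda_k(1-\epsilon)^k.
$$

Together with (6.3), this gives

$$
d_i\le C\Bigl(\frac{\tau}{1-\epsilon}\Bigr)^{\lfloor i/M\rfloor}\|d\|,\qquad i\ge M. \tag{6.4}
$$

Since $\sigma_i^{-1}$ grows polynomially, the Fourier coefficients $d_i/\sigma_i$ decay exponentially.

For existence, Theorem 3.1 gives positive unit vectors $d^{(n)}\in\mathbb R^n$ with curve $\phi_1^*,\dots,\phi_{n-1}^*$. The derivation of (6.4) applies to each of them, with the same constants. As in the proof of Theorem 6.1, a subsequence converges coordinatewise to a positive vector $d$. By (6.4), it converges in $\ell^2$.

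For fixed $k$ the Lagrange polynomials are bounded on $[0,\lambda_1]$. So the matrices $W_k$, extended by zero rows, converge in the Frobenius norm, and $d$ has the curve $\phi^*$. By (6.4), the series $x_{true}=\sum_i\sigma_i^{-2}d_iv_i$ converges. Then $b=Kx_{true}$ satisfies $K^*b=\sum_id_iv_i$. ∎

**Remark 6.1.** The threshold $\tau=1$ is sharp for the decay assertion. Under the model (1.3), formula (2.1) gives $\tan\phi_k\le\sqrt k\,\Lambda_k\|d\|/d_k$, a crude form of [7, Theorem 4.4]. So (6.3) holds for every $\tau>1$, although the Fourier coefficients decay only polynomially. The data in Theorem 6.2 are thus much smoother than (1.3), and the theorem does not conflict with the behavior found in [7] for that model.

**Remark 6.2.** Theorem 6.2 does not extend to all severely ill-posed problems. Let $\sigma_j=\zeta\rho^{-j}$ with $\rho\ge\sqrt3$, and suppose that $b=Kx$ has the constant curve $\phi_k=\pi/4$. By (2.5) and the value of $\ell_k$ in Remark 2.2,

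$$
\frac12\le g_k=\frac{1-\rho^{-2k}}{\rho^2-1}\,\frac{|\langle x,v_{k+1}\rangle|}{|\langle x,v_k\rangle|}.
$$

The coefficients of $x$ would then increase in modulus, which is impossible.

## 7. Conclusions

For a matrix with simple positive singular values, the degree of ill-posedness alone places no restriction on the distances between the Krylov subspaces and the dominant singular subspaces of equal dimension. Every curve in $(0,\pi/2)^{n-1}$ occurs, so any statement about its shape must rest on assumptions about the right-hand side. For moderately and mildly ill-posed operators satisfying (6.1), even the Picard condition allows every curve whose tangents grow subexponentially.

The curves do carry precise information about the problem. With $A$ known, a curve that never exceeds $\pi/4$ determines the right-hand side up to equivalence. With $A$ unknown, the left and right curves are subject only to $\phi_k<\psi_k$, and for sufficiently small angles they determine the singular values up to scale as well.

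We do not know the largest angle that can replace $\pi/4$ in Theorem 4.2, and we have not computed the constant in Theorem 5.3. A full description of the curves allowed by the Picard condition for severely ill-posed operators also remains open.
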